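# Universal Discretization of Euclidean Center-Based Problems with Fewer Centers than Subset Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(1+\varepsilon)$-collection for $n$ input points is a set of candidate centers such that any point of space can be replaced by a candidate while no distance to the input grows by a factor above $1+\varepsilon$. Enumerating input subsets and taking candidates from their affine hulls requires subsets of size at least $1/\varepsilon$. We show that the resulting exponent $1/\varepsilon$ is not optimal. For small fixed $\varepsilon$ and large $n$, every $n$-point set in Euclidean space of any dimension has a $(1+\varepsilon)$-collection of size $n^{(0.64+o(1))/\varepsilon}$, computable in polynomial time. Here $o(1)$ refers to $\varepsilon\to0$. Some inputs need $\Omega(n^{\lfloor 1/(2\varepsilon)\rfloor})$ candidates. If the candidate may be random and each distance may grow by a factor up to $2$ with probability $n^{-\varepsilon/4}$, the two bounds meet: the optimal exponent is $(1+o(1))/(2\varepsilon)$.

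**Keywords:** Geometric optimization · Approximate centers · High dimensions · Discretization · Optimal transport

## 1 Introduction

Let $X$ be a set of $n$ points in Euclidean space $\mathbb R^d$. A point $q$ is an *$\alpha$-approximation* of a point $p$ if $\|x-q\|\le\alpha\|x-p\|$ for all $x\in X$. An *$\alpha$-collection* for $X$ is a set containing an $\alpha$-approximation of every $p\in\mathbb R^d$. One such set serves all objectives that depend on point-to-center distances in the continuity-type sense of Shenmaier (2021), including clustering with weights, capacities and outliers.

The dimension-free constructions known to us run through short tuples of input points. This approach has a limit. Let $X$ be the vertex set of a regular simplex with $k+1$ vertices, and let $p$ be its center. Any point in the affine hull of $k$ vertices is at least $1+1/k$ times as far from the remaining vertex as $p$ is. So a scheme that takes its candidates from the affine hulls of all $k$-element subsets needs $k\ge1/\varepsilon$, and it lists $\Omega(n^{1/\varepsilon})$ subsets for fixed $\varepsilon$.

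The example restricts the form of the candidates, but not their number. We therefore ask: *does every input have a $(1+\varepsilon)$-collection polynomially smaller than $n^{1/\varepsilon}$?*

**Related work.** Shenmaier (2021) obtained collections of size $O(n)$ for fixed $\varepsilon$ and fixed dimension. For unrestricted dimension, the best published bounds that we know are the following.

**Fact 1** (Shenmaier 2019, 2020). *For fixed $\varepsilon\in(0,1]$, every $n$-point set in $\mathbb R^d$ has a $(1+\varepsilon)$-collection of size $N=O(n^{\lceil\log_2(2/\varepsilon)/\varepsilon\rceil})$, computable deterministically in time $O(Nd)$. Some sets in high dimensions require size $\Omega(n^{\lfloor1/(16\varepsilon)+1\rfloor})$.*

The simplex example comes from Bădoiu and Clarkson (2008), who showed that $\lceil1/\varepsilon\rceil$ is the optimal core-set size for enclosing balls. Polynomial-size candidate sets for particular objectives appear in recent work of Prabhu et al. (2026) and Cheng et al. (2026).

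Our method borrows several ideas. The bound on the Wills functional by the Gaussian width (McMullen 1991; Vitale 1996), read as a coding bound by Mourtada (2025), suggested that candidates be generated from Gaussian noise. Estimating entropy through the Jacobian of a transport map follows Talagrand (1996) and Cordero-Erausquin (2002). We select a candidate from a random sample as in the likelihood encoder of Song et al. (2016).

**Our contributions.** The answer to the question is yes. Put $\Delta=\varepsilon^{-1/2}\ln(1/\varepsilon)$. For sufficiently small fixed $\varepsilon$, all $n\ge n_0(\varepsilon)$ and all $d$, we compute in polynomial time a $(1+\varepsilon)$-collection of size
$$n^{16/(25\varepsilon)+O(\Delta)}$$
(Theorem 1). We also raise the lower bound to $\Omega(n^{\lfloor1/(2\varepsilon)\rfloor})$ (Theorem 3). Thus the optimal exponent is determined within a factor of $1.28+o(1)$ as $\varepsilon\to0$.

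We do not close this remaining gap. We do close it when every distance is allowed a polynomially small failure probability, in the sense defined in Sect. 2. Then $n^{1/(2\varepsilon)+O(\Delta)}$ candidates suffice (Theorem 2), and the same lower bound applies. This size is essentially the square root of the number of enumerated subsets.

## 2 Basic definitions and properties

**Definition.** Let $\alpha\in[1,2]$ and $\gamma\in[0,1)$. A finite set $C$ is an *$(\alpha,\gamma)$-collection* for $X$ if, for every $p\in\mathbb R^d$, there is a random element $q$ of $C$ such that each $x\in X$ satisfies

- $\|x-q\|\le2\|x-p\|$ always, and
- $\|x-q\|\le\alpha\|x-p\|$ with probability at least $1-\gamma$.

An $(\alpha,0)$-collection is the same as a finite $\alpha$-collection. In general, the union bound shows that $C$ contains an $\alpha$-approximation of $p$ with respect to any prescribed set of fewer than $1/\gamma$ input points.

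Also, $\mathbb E\|x-q\|^t\le(\alpha^g+2^g\gamma)\|x-p\|^t$ for $0\le t\le g$. So $C$ contains $(\alpha^g+2^g\gamma)$-approximate centers for any non-negative weighted sum of such powers of distances. This includes Problems 1 and 2 of Shenmaier (2021).

Our candidates will be shorter than the points they replace. The first lemma shows how the decrease in length compensates for the error.

**Lemma 1.** *Let $p=\sigma z$, $q=\sigma Q$ and $x=\|x\|v$, where $\sigma>0$ and $\|v\|=1$. Suppose that $\langle v,z-Q\rangle\le\tau$ and $\|z\|^2-\|Q\|^2\ge G$. Then*
$$\|x-q\|^2-\|x-p\|^2\le2\sigma\tau\|x\|-\sigma^2G.$$
*If $G>0$, the right-hand side is at most $\tau^2\|x\|^2/G$.*

*Proof.* The left-hand side equals $2\langle x,p-q\rangle-(\|p\|^2-\|q\|^2)$. The last claim follows by maximizing over $\sigma$. ∎

The next lemma is a variant of Lemmas 1 and 2 of Shenmaier (2021). It restricts the scales that we need to consider.

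**Lemma 2.** *Let $\varepsilon\in(0,1]$, let $o$ be a $2$-approximation of $p$, and let $x_1\in X$ be nearest to $p$. Put $\varrho=\|x_1-p\|$. If neither $o$ nor $x_1$ is a $(1+\varepsilon)$-approximation of $p$, then*
$$\varepsilon\varrho<\|p-o\|\le3\varrho,\qquad \tfrac\varepsilon2\|x_1-x_2\|\le\varrho\le\|x_1-x_2\|$$
*for some $x_2\in X\setminus\{x_1\}$.*

*Proof.* If $\|p-o\|\le\varepsilon\varrho$, the triangle inequality makes $o$ a $(1+\varepsilon)$-approximation. Also, $\|p-o\|\le\varrho+\|x_1-o\|\le3\varrho$.

Choose $x_2$ with $\|x_1-x_2\|>(1+\varepsilon)\|x_2-p\|$. Then $\varrho\le\|x_2-p\|\le\|x_1-x_2\|$. Moreover, $\varrho\ge\|x_1-x_2\|-\|x_2-p\|\ge\frac{\varepsilon}{1+\varepsilon}\|x_1-x_2\|$. ∎

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$ and $\varphi$ is its density.

**Fact 2** (see Boucheron et al. 2013). *If $F$ is locally Lipschitz, then $\operatorname{Var}F(Z)\le\mathbb E\|\nabla F(Z)\|^2$. If $F$ is $K$-Lipschitz and $\mathbb EF(Z)=0$, then for all $\lambda,t\ge0$,*
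$$\mathbb Ee^{\lambda F(Z)}\le e^{\lambda^2K^2/2},\qquad \Pr(F(Z)>t)\le e^{-t^2/(2K^2)}.$$

**Fact 3** (Brenier 1991; Caffarelli 2000). *Let $f$ be a smooth positive probability density on $\mathbb R^d$ with finite second moment, and suppose that $-\nabla^2\ln f\preceq I$. There is a unique continuous gradient $r$ of a convex function that transports $f$ to $\varphi$. It is a $C^1$-diffeomorphism of $\mathbb R^d$, and*
$$0\prec\nabla r\preceq I,\qquad f=(\varphi\circ r)\det\nabla r.$$

For this form of the Lipschitz bound, see Chewi and Pooladian (2022, Theorem 1). For the regularity, see Cordero-Erausquin and Figalli (2019, Corollary 5).

## 3 One source of random candidates for all centers

**Idea of the construction.** We add Gaussian noise to a vector $a$ and apply a fixed map $\theta u$ to the result. The output is a random candidate for a point $z(a)$. All these random candidates will be simulated by sampling from one distribution. We show that the logarithm of the required sample size is bounded by a fixed multiple of the decrease in squared length. By Lemma 1, that decrease is what makes a candidate accurate.

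We use two values of $\theta$, with the following constants.

| $\theta$ | $\kappa$ | $\omega$ | $c=\kappa\omega/2$ |
|---|---|---|---|
| $1/2$ | $64/125$ | $5/2$ | $16/25$ |
| $1$ | $1/2$ | $2$ | $1/2$ |

The value $\theta=1/2$ halves the noise in the output and will give Theorem 1. The value $\theta=1$ will give Theorem 2.

### 3.1 Length decrease and sampling cost

Fix $R>0$. Let $\mathcal K$ be the set of pairs $(u,\rho)$ in which $u:\mathbb R^d\to\mathbb R^d$ is odd and $1$-Lipschitz, and $\rho$ is a symmetric probability measure on the ball $\{a:\|a\|\le R\}$. Put
$$f_\rho(y)=\int\varphi(y-a)\,d\rho(a).$$
For $\|a\|\le R$, define
$$\bar u(a)=\mathbb Eu(a+Z),\qquad b(a)=a-\bar u(a),\qquad z(a)=a-(1-\theta)\bar u(a),$$
$$G(a)=\|z(a)\|^2-\mathbb E\|\theta u(a+Z)\|^2,\qquad D(a)=\mathbb E\ln\frac{\varphi(Z)}{f_\rho(a+Z)}.$$

Thus $b(a)$ is the mean of the error $z(a)-\theta u(a+Z)$, and $G(a)$ is the mean decrease in squared length. The sampling cost $D(a)$ is a relative entropy, so it is non-negative.

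Write $V(a)=\mathbb E\|u(a+Z)-\bar u(a)\|^2$. If $\theta=1/2$, then $z=(a+b)/2$ and $\bar u=a-b$. Hence
$$G(a)=\begin{cases}\langle a,b(a)\rangle-\tfrac14V(a),&\theta=1/2,\\[2pt] \|a\|^2-\mathbb E\|u(a+Z)\|^2,&\theta=1.\end{cases}\tag{1}$$
In both cases, $G(a)$ is concave in $u$.

Let $h:\mathbb R^d\to[0,\infty)$ be an even convex function with $\mathbb Eh(Z)=1$. We will use it to control the mean error.

**Lemma 3.** *For every finitely supported symmetric probability measure $\rho$ on the ball of radius $R$, there is an odd $1$-Lipschitz map $u$ such that*
$$\int D\,d\rho\le\kappa\int G\,d\rho,\qquad\int h(b(a))\,d\rho(a)\le1.$$

*Proof.* Let $a$ have law $\rho$ and be independent of $Z$, and put $Y=a+Z$. In this proof, expectations are over both $a$ and $Z$.

The function $\ln(f_\rho/\varphi)$ is the logarithm of a positive combination of exponentials of linear functions, so it is convex. Therefore Fact 3 applies to $f_\rho$. Let $r$ be the resulting map. It is odd by uniqueness, and $r(Y)$ is standard Gaussian.

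Put $u(y)=y-r(y)$. Since $0\preceq\nabla u\preceq I$, this map is $1$-Lipschitz. We have $b(a)=\mathbb E[r(Y)\mid a]$, so Jensen's inequality gives $\mathbb Eh(b(a))\le\mathbb Eh(r(Y))=1$.

Write the eigenvalues of $\nabla r(Y)$ as $e^{-t_1},\dots,e^{-t_d}$, where $t_j\ge0$. Gaussian integration by parts, applied to $r(a+\cdot)$ and to $r^{-1}$, gives
$$\mathbb E\langle Z,r(Y)\rangle=\mathbb E\sum_je^{-t_j},\qquad \mathbb E\langle Y,r(Y)\rangle=\mathbb E\sum_je^{t_j}.\tag{2}$$
To justify the second identity, note that $r^{-1}(Z)$ is square integrable and $\operatorname{div}r^{-1}\ge0$. We may therefore integrate against smooth cutoffs increasing to $1$ and pass to the limit. In particular, all expectations below are finite.

The change-of-variables formula in Fact 3 gives
$$\mathbb ED(a)=\mathbb E\ln\varphi(Z)-\mathbb E\ln\varphi(r(Y))+\mathbb E\sum_jt_j=\mathbb E\sum_jt_j.$$

Suppose that $\theta=1$. By (1), (2) and the equality $\mathbb E\|Y\|^2=\mathbb E\|a\|^2+d$,
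$$\mathbb EG(a)=2\,\mathbb E\langle Y,r(Y)\rangle-2d=2\,\mathbb E\sum_j(e^{t_j}-1)\ge2\,\mathbb ED(a).$$

Suppose that $\theta=1/2$. Subtracting the identities in (2) gives $\mathbb E\langle a,b(a)\rangle=\mathbb E\sum_j2\sinh t_j$. Fact 2, applied to each coordinate of $u$, gives
$$\mathbb EV(a)\le\mathbb E\sum_j(1-e^{-t_j})^2\le\mathbb E\sum_jt_j^2.$$
For $t\ge0$,
$$2\sinh t-\frac{t^2}4\ge t\Big(2+\frac{t^2}3-\frac t4\Big)\ge\frac{125}{64}\,t.$$
By (1), it follows that $\mathbb EG(a)\ge\frac{125}{64}\mathbb ED(a)$. ∎

### 3.2 From averages to all centers

Lemma 3 holds on average over $a$. Convexity lets us make it hold for every $a$ at once, by the usual minimax argument (Fan 1953).

**Lemma 4.** *There is a pair $(u,\rho)\in\mathcal K$ such that*
$$D(a)+h(b(a))\le\kappa G(a)+1\qquad\text{whenever }\|a\|\le R.$$

*Proof.* Give $\mathcal K$ the topology of locally uniform convergence in $u$ and weak convergence in $\rho$. It is convex. It is also compact, since $u(0)=0$ and the Arzelà–Ascoli theorem applies.

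Put $F_a(u,\rho)=D(a)+h(b(a))-\kappa G(a)$. This function is convex on $\mathcal K$, by (1) and the convexity of $h$ and $-\ln$. It is continuous by dominated convergence, because
$$\|u(y)\|\le\|y\|,\qquad|\ln(f_\rho(y)/\varphi(y))|\le R\|y\|+R^2/2.$$
By symmetry, $F_{-a}=F_a$.

By compactness, it suffices to satisfy $F_{a_j}\le1$ for finitely many points $a_1,\dots,a_m$. Consider the vectors in $\mathbb R^m$ that dominate $(F_{a_j}(u,\rho))_{j=1}^m$ coordinatewise for some $(u,\rho)\in\mathcal K$. They form a closed convex set.

If this set misses $(1,\dots,1)$, strict separation gives weights $\mu_j\ge0$ of sum $1$ with $\sum_j\mu_jF_{a_j}>1$ everywhere on $\mathcal K$. This contradicts Lemma 3 for the measure that puts mass $\mu_j/2$ at each of $a_j$ and $-a_j$. ∎

## 4 Collections below the enumeration bound

In this section, $\varepsilon\le1/100$ is fixed and $n$ is sufficiently large in terms of $\varepsilon$ alone. The symbol $o(1)$ now refers to $n\to\infty$, uniformly in the dimension and the points. Set
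$$L=\ln n,\quad\delta=\sqrt\varepsilon,\quad\tau=(1+\delta)\sqrt{\omega L},\quad G_0=\frac{\tau^2}{2\varepsilon},\quad s_0=\sqrt{G_0},\quad s_1=\frac{s_0}\varepsilon.$$
Then $e^{\kappa G_0}=n^{c(1+\delta)^2/\varepsilon}$. Put $\gamma=0$ if $\theta=1/2$, and $\gamma=8n^{-\varepsilon/2}$ if $\theta=1$.

### 4.1 Sampling the candidates

**Lemma 5.** *Let $v_1,\dots,v_n$ be unit vectors, and let $W$ be a set of at most $e^{\sqrt n}$ unit vectors. There is a set $\mathcal Q$ of at most $\lceil n^3e^{\kappa G_0}\rceil$ vectors with the following property. For each $w\in W$, there are a number $s\in[s_0,s_1]$ and a random element $Q$ of $\mathcal Q$ such that*

(a) *always $s^2-\|Q\|^2\ge(1-\delta)G_0$ if $s<s_1$, and $s^2-\|Q\|^2\ge-G_0$ if $s=s_1$;*

(b) *always $\langle v_i,sw-Q\rangle\le2\tau$ for all $i$;*

(c) *for each $i$, $\langle v_i,sw-Q\rangle\le\tau$ with probability at least $1-\gamma$.*

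*Proof.* Apply Lemma 4 with $R=2s_1$ and
$$h(y)=\frac1n\sum_{i=1}^ne^{-\lambda^2/2}\cosh(\lambda\langle v_i,y\rangle),\qquad\lambda=2\sqrt{L/\omega}.$$
The resulting pair $(u,\rho)$ does not depend on $w$. Now fix $w\in W$.

*Step 1: the choice of $s$.* The map $\bar u$ is $1$-Lipschitz and vanishes at $0$. For $s\in[0,s_1]$, the contraction principle gives a unique solution $a_s$ of
$$a=sw+(1-\theta)\bar u(a).$$
It depends continuously on $s$ and satisfies $\|a_s\|\le2s\le R$ and $z(a_s)=sw$.

The function $s\mapsto G(a_s)$ is continuous, and $G(a_s)\le s^2$. Let $s$ be the first value at which it equals $G_0$, or let $s=s_1$ if there is none. Write $a=a_s$. Then $s\ge s_0$ and $G(a)\le G_0$, with $G(a)=G_0$ if $s<s_1$. Since $D$ and $h$ are non-negative, Lemma 4 gives
$$G(a)\ge-2,\qquad D(a)\le\kappa G_0+1,\qquad h(b(a))\le\kappa G_0+1\le G_0.$$
The last bound implies
$$\sum_ie^{\lambda\langle v_i,b(a)\rangle}\le2nG_0\,e^{\lambda^2/2}.\tag{3}$$

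*Step 2: the error.* Define
$$Q(y)=\theta u(y),\qquad\xi_i(y)=\langle v_i,sw-Q(y)\rangle,\qquad Y=a+Z.$$
Each $\xi_i$ is $\theta$-Lipschitz, and $\mathbb E\xi_i(Y)=\langle v_i,b(a)\rangle$.

If $\theta=1/2$, then $5\lambda^2/8=L$ and $\lambda\tau=2(1+\delta)L$. Markov's inequality, Fact 2 and (3) give
$$\sum_i\Pr(\xi_i(Y)>\tau)\le2nG_0\,e^{5\lambda^2/8-\lambda\tau}=2G_0n^{-2\delta}=o(1).$$

If $\theta=1$, then $\lambda=\sqrt{2L}$, and (3) gives $\mathbb E\xi_i(Y)\le\sqrt{2L}+o(1)\le\tau-\delta\sqrt L$. By Fact 2,
$$\Pr(\xi_i(Y)>\tau)\le n^{-\varepsilon/2},\qquad\sum_i\Pr(\xi_i(Y)>2\tau)\le ne^{-\tau^2/2}=o(1).\tag{4}$$

*Step 3: the length and the likelihood ratio.* We have $\mathbb E\|Q(Y)\|^2=s^2-G(a)\le s_1^2+2$. By Fact 2,
$$\operatorname{Var}\|Q(Y)\|^2\le4\,\mathbb E\|Q(Y)\|^2=O_\varepsilon(L).$$
By Chebyshev's inequality, $s^2-\|Q(Y)\|^2\ge G(a)-\delta G_0$ with probability $1-o(1)$. This inequality implies (a).

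Put $\ell(y)=\ln\big(\varphi(y-a)/f_\rho(y)\big)$. Its gradient is $a$ minus a weighted average of points in the support of $\rho$, so $\ell$ is $2R$-Lipschitz. Thus $\ell(Y)$ has mean $D(a)$ and variance $O_\varepsilon(L)$. It follows that $\ell(Y)\le\kappa G_0+L$ with probability $1-o(1)$.

Let $\mathcal E$ be the set of $y$ such that $Q(y)$ satisfies (a) and (b), and $\ell(y)\le\kappa G_0+L$. If $\theta=1/2$, require also that $\xi_i(y)\le\tau$ for all $i$. Steps 2 and 3 show that $\Pr(Y\in\mathcal E)\ge1/2$.

*Step 4: one sample for all $w$.* Draw $N=\lceil n^3e^{\kappa G_0}\rceil$ independent points $Y_1,\dots,Y_N$ with density $f_\rho$. Put $\mathcal Q=\{\theta u(Y_j):1\le j\le N\}$. For our $w$, define the weights
$$\pi_j=\mathbf 1_{\mathcal E}(Y_j)\,e^{\ell(Y_j)-\kappa G_0-L}\in[0,1],$$
and put $m=Ne^{-\kappa G_0-L}\ge n^2$. For every Borel set $A$,
$$\mathbb E\sum_{j:\,Y_j\in A}\pi_j=m\Pr(Y\in A\cap\mathcal E).$$

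By Chernoff's bound, $\sum_j\pi_j\ge m/4$ except with probability $e^{-m/16}$. If $\theta=1$, then (4) and Chernoff's bound also give, for each $i$,
$$\sum_{j:\,\xi_i(Y_j)>\tau}\pi_j\le2mn^{-\varepsilon/2}$$
except with probability $e^{-n/3}$.

There are at most $(n+1)e^{\sqrt n}$ such conditions over all $w\in W$, so some sample satisfies them all. Fix this sample. For each $w$, choose $Q=\theta u(Y_j)$ with probability proportional to $\pi_j$. Then (a), (b) and (c) hold. ∎

### 4.2 Constructing the collection

By Fact 1, take a $(1+\delta)$-collection $C_0$ and a $(1+\varepsilon^2)$-collection $P$. Their sizes satisfy
$$|C_0|=n^{O(\Delta)},\qquad|P|=n^{O(\varepsilon^{-2}\ln(1/\varepsilon))}\le e^{\sqrt n}.$$
The points of $C_0$ will serve as origins, and the points of $P$ are the ones that we must approximate.

Call $p\in P$ *hard* if $X\cup C_0$ contains no $(1+\varepsilon)$-approximation of it. Assign each hard point $p$ to one of its $(1+\delta)$-approximations $o\in C_0$.

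For each $o\in C_0$, apply Lemma 5 to the following vectors. The vectors $v_i$ are the directions of $x-o$ for $x\in X$, with an arbitrary unit vector if $x=o$. The set $W$ consists of the directions of $p-o$ for the hard points assigned to $o$. Denote the resulting set by $\mathcal Q_o$.

It remains to discretize the scale. For each pair of distinct points $x_1,x_2\in X$, take a geometric progression with ratio $1+\varepsilon^2$ that spans the interval
$$\Big[\frac{\varepsilon^3\|x_1-x_2\|}{2s_0},\ \frac{3\|x_1-x_2\|}{s_0}\Big].$$
Let $\Sigma$ be the union of these progressions, so $|\Sigma|\le n^3$ for large $n$. Define
$$C=X\cup C_0\cup\{o+\sigma'Q:\ o\in C_0,\ \sigma'\in\Sigma,\ Q\in\mathcal Q_o\}.$$

**Lemma 6.** *There is an absolute constant $A$ such that, for sufficiently small $\varepsilon$ and large $n$, the set $C$ is a $(1+\varepsilon+A\varepsilon^{3/2},\gamma)$-collection of size at most $n^{c/\varepsilon+O(\Delta)}$.*

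*Proof.* The size is at most $n^{c(1+\delta)^2/\varepsilon+O(\Delta)}=n^{c/\varepsilon+O(\Delta)}$.

Let $p$ be hard, and translate its assigned point $o$ to the origin. Every $x\in X$ then satisfies
$$\|x\|\le(1+\delta)\|x-p\|,\qquad\|p\|\le3\|x-p\|.$$
Take $s$ and $Q$ from Lemma 5 for $w=p/\|p\|$. Put $\sigma=\|p\|/s$ and $q=\sigma Q$.

Suppose that the direction $v$ of $x$ satisfies $\langle v,sw-Q\rangle\le j\tau$, where $j\in\{1,2\}$. If $s<s_1$, then Lemma 1 and property (a) give
$$\|x-q\|^2-\|x-p\|^2\le\frac{j^2\tau^2\|x\|^2}{(1-\delta)G_0}\le2\varepsilon j^2\,\frac{(1+\delta)^2}{1-\delta}\,\|x-p\|^2.$$
If $s=s_1$, then $\sigma=\varepsilon\|p\|/s_0$. Since $\tau=\sqrt{2\varepsilon}\,s_0$, the same lemma gives
$$\|x-q\|^2-\|x-p\|^2\le2j\sigma\tau\|x\|+\sigma^2G_0\le\big(12\sqrt2\,j\,\varepsilon^{3/2}+9\varepsilon^2\big)\|x-p\|^2.$$
In both cases,
$$\|x-q\|\le\big(1+j^2\varepsilon+O(\varepsilon^{3/2})\big)\|x-p\|.\tag{5}$$
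By (b), this always holds with $j=2$. By (c), it holds with $j=1$ with probability at least $1-\gamma$.

By Lemma 2 and the inclusion $s\in[s_0,s_0/\varepsilon]$, the number $\sigma$ lies in one of the intervals defining $\Sigma$. Choose $\sigma'\in\Sigma$ with $|\sigma'-\sigma|\le\varepsilon^2\sigma$. Property (a) gives $\|Q\|^2\le s^2+G_0\le2s^2$. Hence
$$\|\sigma'Q-q\|\le\sqrt2\,\varepsilon^2\|p\|\le5\varepsilon^2\|x-p\|\qquad\text{for all }x\in X.$$
So (5) remains true for the point $\sigma'Q\in C$.

A point of $P$ that is not hard has a $(1+\varepsilon)$-approximation in $C$ by definition. An arbitrary point of $\mathbb R^d$ is first replaced by its approximation in $P$, at the cost of a factor $1+\varepsilon^2$. Finally, the factor for $j=2$ is at most $2$ when $\varepsilon$ is small. ∎

### 4.3 The upper bounds

In both theorems, $\Delta=\varepsilon^{-1/2}\ln(1/\varepsilon)$ and the constants in the exponents are absolute.

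**Theorem 1.** *For every sufficiently small fixed $\varepsilon>0$, all $n\ge n_0(\varepsilon)$ and all $d$, every set of $n$ points in Euclidean space $\mathbb R^d$ has a $(1+\varepsilon)$-collection of size at most*
$$n^{16/(25\varepsilon)+O(\Delta)}.$$
*Such a collection can be computed deterministically in time $n^{O(\varepsilon^{-2}\ln(1/\varepsilon))}d$.*

*Proof.* Apply Lemma 6 with $\theta=1/2$ and with $\varepsilon'=\varepsilon-(A+1)\varepsilon^{3/2}$ in place of $\varepsilon$. Note that $1/\varepsilon'=1/\varepsilon+O(\varepsilon^{-1/2})$. We obtain an $\alpha$-collection $C$ of the stated size, where $\alpha=1+\varepsilon'+A(\varepsilon')^{3/2}$.

The algorithm does not need to construct $C$. It computes the $\beta$-collection $P$ of Fact 1, where $\beta=1+(\varepsilon')^2$. Say that $q\in P$ *covers* $p\in P$ if $q$ is an $\alpha\beta$-approximation of $p$. Replacing the points of $C$ by their approximations in $P$ shows that $P$ has a cover of size at most $|C|$.

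The greedy algorithm (Lovász 1975) finds a cover of size at most $(1+\ln|P|)|C|$ in time $O(|P|^2nd)$. This cover is an $\alpha\beta^2$-collection, and $\alpha\beta^2\le1+\varepsilon$ for small $\varepsilon$. ∎

**Theorem 2.** *For every sufficiently small fixed $\varepsilon>0$, all $n\ge n_0(\varepsilon)$ and all $d$, every set of $n$ points in Euclidean space $\mathbb R^d$ has a $(1+\varepsilon,\,n^{-\varepsilon/4})$-collection of size at most*
$$n^{1/(2\varepsilon)+O(\Delta)}.$$

*Proof.* Apply Lemma 6 with $\theta=1$ and the same $\varepsilon'$. For small $\varepsilon$ and large $n$, we have $8n^{-\varepsilon'/2}\le n^{-\varepsilon/4}$. ∎

## 5 A lower bound

The leading term of the exponent in Theorem 2 cannot be reduced, even if the failure probability is a small constant.

**Theorem 3.** *Let $\varepsilon\in(0,1/2]$, $0\le\gamma<2\varepsilon$ and $n\ge k=\lfloor1/(2\varepsilon)\rfloor$. Every $(1+\varepsilon,\gamma)$-collection for the standard basis $e_1,\dots,e_n$ of $\mathbb R^n$ has at least $(3\varepsilon^2)^k\binom nk$ points. In particular, this holds for $(1+\varepsilon)$-collections.*

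*Proof.* Let $S$ be a $k$-element set of indices, and let $p$ be the centroid of the vectors $e_i$, $i\in S$. Then $\|e_i-p\|^2=1-1/k\le1-2\varepsilon$ for $i\in S$. Since $k\gamma<1$, the collection contains a point $q$ with
$$\|e_i-q\|^2\le(1+\varepsilon)^2(1-2\varepsilon)\le1-3\varepsilon^2\qquad\text{for all }i\in S.$$

The mean squared distance from any point to $m$ basis vectors is at least $1-1/m$. So a fixed $q$ satisfies the displayed inequality for at most $1/(3\varepsilon^2)$ indices. It therefore serves at most $(3\varepsilon^2)^{-k}$ of the $\binom nk$ sets $S$. ∎

## 6 Conclusion

For small fixed $\varepsilon$ and large $n$, a universal set of Euclidean candidate centers can be polynomially smaller than the list of all $\lceil1/\varepsilon\rceil$-element input subsets. As $\varepsilon\to0$, the optimal exponent lies between $(1/2-o(1))/\varepsilon$ and $(16/25+o(1))/\varepsilon$. It equals $(1/2+o(1))/\varepsilon$ when each distance may fail with probability $n^{-\varepsilon/4}$.

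The ratio of the two constants is $\frac{32}{25}=\frac54\cdot\frac{128}{125}$. The first factor pays for controlling the noise in all $n$ directions at once, and the second for halving that noise in Lemma 3. We conjecture that $1/2$ is the correct constant for ordinary collections as well.
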